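\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{latexsym,amssymb,amsmath}
\title{Group codes for error detection,\\ how long can a good code be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\def\slutt{\hfill $\Box$\bigskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pue}{P_{\rm ue}}

\begin{document}
\maketitle

\begin{abstract}
Group codes of length $n$ and size $q^k$ over a group $G$ of order $q$ are
considered for error detection on the $q$-ary symmetric channel. It is shown
that if $G$ is not the additive group of a field, then no such code with
$1<k<n-1$ and $n\ge 80q^3$ is good, whatever its minimum distance. The
exponent $3$ is best possible. For $G=\Z_m$, where $m$ is composite with least
prime factor $\ell>300$, the largest dimension of a good code with
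$2\le k\le n-2$ is determined to within $3$. It is at most $2\ell+3$, with
equality for $m=\ell^2$. For $m=2^w\ge256$, the largest length of a good code
with $2\le k\le n-2$ is $8$.
\end{abstract}

\section{Introduction}
Let $G$ be a group of order $q\ge2$. We call its identity element zero, also
when $G$ is not abelian. A \emph{group code} of length $n$ is a subgroup $C$ of
$G^n$. Its \emph{dimension} is $k=\log_q|C|$, which need not be an integer.
Linear codes over $GF(q)$ and over $\Z_q$ are examples.

The $q$-ary symmetric channel changes a symbol into any given other symbol
with probability $p/(q-1)$. If $z(c)$ is the number of zeros in the word $c$,
then an error goes undetected with probability
\[
\Pue(C,p)=\sum_{0\ne c\in C}\Bigl(\frac p{q-1}\Bigr)^{n-z(c)}(1-p)^{z(c)}.
\]
As in \cite{gk}, $C$ is \emph{good} if $\Pue(C,p)\le(q^k-1)/q^n$ for every
$p\in(0,(q-1)/q)$, and \emph{bad} if $\Pue(C,p)\ge q^{k-n}$ for at least one
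such $p$. A bad code is not good.

Gancheva and Kl{\o}ve \cite{gk} proved that a linear code of minimum distance
$d$ is bad once its length reaches a threshold $\mu(d,k)$, and they gave a
larger threshold for non-linear codes. See also \cite{nk} and
\cite[Theorem 2.11]{kl}. These thresholds come from the words of minimum
weight. They tend to infinity with $d$ and with $k$, and so they leave room
for good codes of every length. Indeed, good binary linear codes have been
conjectured to exist for all $n$ and $k$, see \cite{bbck}.

We ask when the dependence on $d$ and $k$ can be removed altogether. Let
$\mu(G)$ be the least integer, if there is one, such that all group codes over
$G$ with $n\ge\mu(G)$ and $1<k<n-1$ are bad. The restriction on $k$ is needed,
since repetition codes, and single parity check codes over abelian groups, are
good for all $n$. We show that $\mu(G)$ exists if and only if $G$ is not
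elementary abelian, that is, not the additive group of a field. In that case
$\mu(G)\le80q^3$, and $\mu(G)>q^3/11$ for infinitely many $G$. We then give
much smaller bounds, with matching constructions, for codes with
$2\le k\le n-2$ over $\Z_m$ when $m$ is composite. The last section applies the
method to linear codes with a generator matrix over a proper subfield.

\section{Conditions on the binomial moments}
For a set $T$ of coordinates, let $C_T$ be the subgroup of words that are zero
on $T$. Put
\[
x_j=q^{k-j},\qquad
b_j=b_j(C)=\binom nj^{-1}\sum_{0\ne c\in C}\binom{z(c)}j .
\]
Then $b_j+1$ is the average of $|C_T|$ over the sets $T$ of size $j$.
Substitute $p=(q-1)/(q+t)$, where $t>0$. We get
$\Pue(C,p)=(q+t)^{-n}\sum_{c\ne0}(1+t)^{z(c)}$, and so
\begin{equation}\label{basic}
(q+t)^n\bigl(\Pue(C,p)-q^{k-n}\bigr)=\sum_{j=0}^n\binom nj(b_j-x_j)t^j .
\end{equation}
Since $|C_T|\ge\max(1,x_{|T|})$, the numbers $e_j=b_j+1-\max(1,x_j)$ are
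non-negative. We have $e_j=b_j$ for $j\ge k$. By (\ref{basic}), $C$ is not bad
if and only if
\begin{equation}\label{notbad}
\sum_{j=0}^n\binom nj e_jt^j<\sum_{j=0}^n\binom nj\min(1,x_j)t^j
\quad\mbox{for all }t>0 .
\end{equation}

We also need dual quantities. Let $x_j^\perp=q^{n-k-j}$, and let $b_j^\perp+1$
be the average index in $G^{n-j}$ of the codes obtained from $C$ by puncturing
(deleting) $j$ coordinates. Then $b_j^\perp+1=(b_{n-j}+1)/x_{n-j}$, and
therefore
\begin{equation}\label{dual}
\sum_{j=0}^n\binom nj(b_j^\perp-x_j^\perp)\Bigl(\frac qt\Bigr)^j
=\frac{q^{n-k}}{t^n}\sum_{j=0}^n\binom nj(b_j-x_j)t^j .
\end{equation}
Moreover, $b_j^\perp+1\ge\max(1,x_j^\perp)$. Hence the criterion
(\ref{notbad}) may also be used with $n-k$, $x_j^\perp$, $b_j^\perp$ in place
of $k$, $x_j$, $b_j$. If $G$ is abelian and $C^\perp$ is the annihilator of $C$
in the character group of $G^n$, then $b_j^\perp=b_j(C^\perp)$. In this case
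$C$ and $C^\perp$ are either both bad or both not bad.

\medskip
Remark 1. The expansion (\ref{basic}) in binomial moments is standard, see
\cite{dd,ab}. Equation (\ref{dual}) is a form of the MacWilliams identity, and
for linear codes the last conclusion is \cite[Lemma 1]{gk}.
\medskip

The next lemma turns (\ref{notbad}) into inequalities that do not involve $n$.

\begin{lemma}\label{tangent}
Suppose that $C$ is not bad and $k<n$. Let $i=\lfloor k\rfloor$ and
$X=q^{k-i}$. Then
\begin{equation}\label{two}
\frac{e_i}y+e_{i+1}<\frac1{y-1}+\frac X{q-y}\qquad\mbox{for }1<y<q,
\end{equation}
\begin{equation}\label{one}
e_i<\frac{(\sqrt q+\sqrt X)^2}{q-1},\qquad
e_{i+1}<\frac{(1+\sqrt X)^2}{q-1}.
\end{equation}
If $q\ge4$ and $i+2<n$, then also
\begin{equation}\label{third}
e_{i+2}<4(X+2)/q^2 .
\end{equation}
\end{lemma}
Proof. Let $0\le h<n$, $t=y(h+1)/(n-h)$ and $w_j=\binom njt^j$. The ratio
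$w_{j+1}/w_j$ decreases with $j$ and equals $y$ for $j=h$. Hence
$w_j\le w_hy^{j-h}$ for all $j$, with equality for $j=h$ and $j=h+1$. Now
(\ref{notbad}) gives
\[
e_h+ye_{h+1}<\sum_{j\in\Z}\min(1,x_j)y^{j-h}
=y^{i-h}\Bigl(\frac y{y-1}+\frac{Xy}{q-y}\Bigr).
\]
For $h=i$ this is (\ref{two}). Dropping one of the terms on the left and
minimizing over $y$, we get (\ref{one}). The choice $h=i+2$, $y=q/2$ gives
(\ref{third}).\slutt

A constant excess of $b_j$ over $x_j$ makes a code bad if it holds on a whole
interval.

\begin{lemma}\label{window}
Let $q\ge4$ and $K=\lceil k\rceil\ge1$, and let $J$ be a positive integer with
$K+2J\le n$. If $b_j\ge12x_j$ for $K+J\le j<K+2J$, then $C$ is bad. The same
holds with $n-k$, $x_j^\perp$, $b_j^\perp$ in place of $k$, $x_j$, $b_j$.
\end{lemma}
Proof. Let $v_j=\binom njx_jt^j$ and $R_a=\sum_{j\ge a}v_j$. By continuity we
can choose $t$ such that $R_{K+J}=R_K/2$. In particular $v_K\le R_K/2$.

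The sequence $v_j$ is log-concave, so $v_{j+J}/v_j$ is non-increasing in $j$.
The quotient $R_{a+J}/R_a$ is the mean of these ratios over $a\le j\le n$ with
weights $v_j$, so it is non-increasing in $a$. Hence $R_{K+2J}\le R_K/4$, and
the left-hand side of (\ref{notbad}) is at least
$12(R_{K+J}-R_{K+2J})\ge3R_K$.

Further, $(v_K/v_{K-1})^J\ge v_{K+J}/v_K\ge1/2$. Thus $v_{K-h}\le2^hv_K$ for
$1\le h\le K$. Since $x_{K-h}\ge4^{h-1}$, the right-hand side of
(\ref{notbad}) is
\[
R_K+\sum_{h=1}^K\frac{v_{K-h}}{x_{K-h}}\le R_K+4v_K\le3R_K .
\]
So (\ref{notbad}) fails. The dual statement follows in the same way by
(\ref{dual}).\slutt

\section{Existence of $\mu(G)$}
In a repeated simplex code over $GF(q)$, each non-zero word has a fraction of
zeros below $1/q$. We first show that this cannot happen over other groups
once the code has more than $q$ words. For a prime $r$, we write $a_r$ for the
largest power of $r$ dividing the integer $a$.

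\begin{lemma}\label{gap}
Let $H$ be a group whose order divides $q$ and which is not an elementary
abelian group of order $q$. Let $D$ be a subgroup of $H^N$ with $|D|>q$. Then
at least one of the following holds.
\begin{itemize}
\item[(a)] Some non-zero word of $D$ has at least $4N/(3q)$ zeros.
\item[(b)] $\min(|D|,q^2)\le8q$, and $D$ has a subgroup of order $q$ whose
non-zero words have at least $N/(q-1)$ zeros on average.
\end{itemize}
\end{lemma}
Proof. Assume that (a) fails. Let $V$ be a subgroup of $D$ such that every
coordinate is zero in at least $u\ge1$ non-zero words of $V$. The non-zero
words of $V$ then have at least $uN/(|V|-1)$ zeros on average, and so
\begin{equation}\label{plotkin}
\frac u{|V|-1}<\frac4{3q}.
\end{equation}

Since $|D|>q$, there is a prime $r$ with $|D|_r>q_r$. For any such $r$, $D$ has
a subgroup of order $rq_r$, and no coordinate is injective on it. From
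(\ref{plotkin}) with $u=r-1$ we get $(1-1/r)q/q_r<4/3$. If $q_r<q$, then
$q/q_r\ge3$ for $r=2$ and $q/q_r\ge2$ for odd $r$, and both are impossible.
Hence $q$ is a power of $r$. The same argument shows that no other prime
divides $|D|$.

Let $P$ be any subgroup of $D$ of order $rq$, and let $Z$ be the group of
central elements of $P$ of order at most $r$. The kernel of each coordinate on
$P$ is a non-trivial normal subgroup of $P$, so it meets $Z$ non-trivially. If
$Z=P$, then $P$ is elementary abelian and its images in $H$ have order at most
$q/r$. Then $V=P$ and $u=r^2-1$ contradict (\ref{plotkin}). Hence $|Z|\le q$,
and (\ref{plotkin}) with $V=Z$ and $u=r-1$ forces $r=2$ and $|Z|=q$. Thus $Z$
is a subgroup as in (b). Since $Z$ is central of index $2$, we have also shown
that \emph{every} subgroup of $D$ of order $2q$ is abelian of rank $\log_2q$.

If $q\le8$ or $|D|=2q$, then (b) holds. Otherwise $q\ge16$ and $D$ has a
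subgroup $E$ of order $4q$. All maximal subgroups of $E$ are abelian of rank
$\log_2q\ge4$. If $E$ is not abelian, it is therefore generated by two
non-commuting elements. By Schreier's formula, its subgroups of index $2$ are
then generated by three elements, a contradiction. So $E$ is abelian. Its rank
is at least $\log_2q$ and $|E|<q^2$, so it has a direct factor of order $2$.
The complement has rank $\log_2q$. Hence $E$ has rank $1+\log_2q$ and contains
an elementary abelian group of order $2q$, again a contradiction.\slutt

\begin{lemma}\label{excess}
Let $q\ge4$ and $N\ge40q^3$. If a group code $D$ of length $N$ satisfies (a) or
(b), then
\[
b_j(D)\ge12\min(|D|,q^2)\,q^{-j}\qquad\mbox{for }10q\le j\le20q .
\]
\end{lemma}
Proof. We have $\binom zj/\binom Nj\ge(\max(0,z-j)/N)^j$ and
$j/N\le1/(2q^2)$. For $z\ge4N/(3q)$ this gives
\begin{equation}\label{casea}
q^j\binom zj\Big/\binom Nj\ge\Bigl(\frac43-\frac1{2q}\Bigr)^j
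>1.2^{10q}>6^q>12q^2,
\end{equation}
which settles case (a). In case (b), convexity gives
\[
q^jb_j(D)\ge(q-1)\Bigl(\frac q{q-1}-\frac1{2q}\Bigr)^j
\ge\frac{3q}4\exp\Bigl(\frac j{2q}\Bigr)>96q\ge12\min(|D|,q^2).
\]
\slutt

\begin{theorem}\label{main}
Let $G$ be a group of order $q$ which is not elementary abelian. Then every
group code over $G$ with $1<k<n-1$ and $n\ge80q^3$ is bad. That is,
$\mu(G)\le80q^3$.
\end{theorem}
Proof. Note that $q\ge4$. Suppose first that $n-k\ge40q^3$. Let
$K=\lceil k\rceil\ge2$ and $N=n-K+2\ge40q^3$. For $|T|=K-2$, regard $C_T$ as a
code of length $N$. It has at least $x_{K-2}$ words, and $q<x_{K-2}\le q^2$.
The average of $b_j(C_T)$ over $T$ is $b_{K-2+j}(C)$. By Lemmas \ref{gap} and
\ref{excess},
\[
b_{K-2+j}(C)\ge12x_{K-2}q^{-j}=12x_{K-2+j}\qquad\mbox{for }10q\le j\le20q .
\]
Lemma \ref{window} with $J=10q-2$ shows that $C$ is bad.

Otherwise $k\ge40q^3$. Now let $K=\lceil n-k\rceil\ge2$ and
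$N=n-K+2\ge40q^3$. Let $E$ be obtained from $C$ by puncturing any $K-2$
coordinates. The index of $E$ in $G^N$ is at least $x^\perp_{K-2}$, and
$q<x^\perp_{K-2}\le q^2$. By averaging as above and using the dual form of
Lemma \ref{window}, it suffices to show that
\begin{equation}\label{goal}
b_j^\perp(E)\ge12x_{K-2}^\perp q^{-j}\qquad\mbox{for }10q\le j\le20q .
\end{equation}

Let $G'$ be the commutator subgroup of $G$. Suppose that $E$ contains
$(G')^N$. Let $H$ be the character group of $G/G'$, and let $D\subseteq H^N$ be
the annihilator of $E/(G')^N$. Then $|D|$ is the index of $E$, and
$b_j(D)=b_j^\perp(E)$. Lemmas \ref{gap} and \ref{excess} give (\ref{goal}).

Suppose instead that $E$ does not contain the copy of $G'$ in some coordinate,
say the first. Split the other coordinates into sets $U_1$ and $U_2$, each of
size at least $N/3$. Assume that puncturing $E$ in $U_1$ gives the whole space,
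and that the same is true for $U_2$. For any $g_1,g_2\in G$, $E$ then has a
word that starts with $g_1$ and is zero on $U_1$, and a word that starts with
$g_2$ and is zero on $U_2$. Their commutator is $([g_1,g_2],0,\ldots,0)$. Such
words generate the copy of $G'$, a contradiction. So puncturing in one of the
two sets, say $U_1$, gives a proper subgroup, and then so does puncturing in
any subset of $U_1$. Therefore $b_j^\perp(E)\ge\binom{|U_1|}j/\binom Nj$. Since
$|U_1|\ge4N/(3q)$, (\ref{goal}) follows from (\ref{casea}).\slutt

\begin{corollary}
Good group codes over $G$ with $1<k<n-1$ exist for infinitely many $n$ if and
only if $G$ is the additive group of a field.
\end{corollary}
Proof. One direction is Theorem \ref{main}. For the other, repeat the
$[q+1,2]$ simplex code $L$ times. Every non-zero word has $L$ zeros, and the
code is good because $(1+t)^L\le(1+t/q)^{L(q+1)}$.\slutt

Remark 2. The averaging behind (\ref{plotkin}) is Plotkin's. Forney \cite{fo}
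showed that groups which are not elementary abelian give no advantage in
minimum distance. The use of commutators to find words of small support in
non-abelian group codes also goes back to \cite{fo}, see further \cite{ipe}.

Remark 3. Theorem \ref{main} cannot be obtained from the contribution of a
single word, which is what $\mu(d,k)$ measures. Let
$G=GF(s_1)\times GF(s_2)$, where $s_1$ and $s_2$ are large coprime squares of
comparable size. Products of the algebraic geometry codes of \cite{tvz} give
arbitrarily long group codes of rate close to $1/2$ above the $q$-ary
Gilbert--Varshamov bound. In these codes each word contributes exponentially
less than $q^{k-n}$ to $\Pue$, for all $p$. Nevertheless, they are bad.
\medskip

The exponent in Theorem \ref{main} cannot be lowered.

\begin{theorem}\label{cubic}
Let $q=2^a\ge8$ and $G=\Z_4\times\Z_2^{a-2}$. There is a good group code over
$G$ of size $2q$ and length $q^2(q-2)/8$. In particular, $\mu(G)>q^3/11$.
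\end{theorem}
Proof. The group $A=G\times\Z_2$ has $q-2$ elements $v$ of order $2$ outside
$2A$. Each generates a direct factor, so there is a homomorphism $A\to G$ with
kernel $\{0,v\}$. Use each of these homomorphisms $L=q^2/8$ times as a
coordinate. This gives a code of size $2q$ and length $n=L(q-2)$. Of its
non-zero words, $q-2$ have $L$ zeros and $q+1$ have none. With $u=(1+t)^L$, it
is good if $(q-2)u+q+1\le(2q-1)(1+t/q)^n$ for all $t>0$. It suffices to show
that $(1+t/q)^n\ge(1+u)/2$.

If $u\le8$, then $(1+t/q)^n\ge u^{1-2/q}\ge u^{3/4}\ge(1+u)/2$. The last
inequality holds for $u=1$ and $u=8$, and hence between them by concavity.

Let $u>8$. The number $1+t/q$ is the arithmetic mean of $(1-2/q)(1+t)$ and
$q-3$ copies of $1+2/(q(q-3))$. Comparing with the geometric mean and using
Bernoulli's inequality, we get $(1+t/q)^{q-2}\ge(1-4/q^2)(1+t)$. Hence
\[
(1+t/q)^n\ge(1-4/q^2)^{q^2/8}u\ge(15/16)^8u>9u/16>(1+u)/2 .
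\]
\slutt

\section{Upper bounds when $G=\Z_m$}
For $r\ge2$ and $N\ge2$, let
\[
f_r(N)=(r-1)\max(0,N-r-1)\Big/\binom N2 .
\]
Since $(r-1)(N-r-1)\le(N-2)^2/4$, we have $f_r(N)<1/2$. Let $m$ be composite,
with least prime factor $\ell$. Put $\phi(N)=\sum f_r(N)$, where the sum is
over the primes $r$ dividing $m$, and define
\[
\nu=\nu(m)=\max\{N\le2\ell+2:\ \phi(N)<1\}.
\]
Then $\ell+2\le\nu\le2\ell+2$, and $\nu=2\ell+2$ if $m$ has at most two
distinct prime factors. We need two lemmas on codes over small fields.

\begin{lemma}\label{line}
Let $D$ be a linear code over $GF(r)$ of length $n$ and dimension at least
$h\ge2$. If $j\ge0$ and $j+2\le N\le n-h+2$, then
\[
b_{h+j}(D)\ge\frac{(r-1)(N-(j+1)(r+1))}{\binom N{j+2}},\qquad
b_h(D)\ge\frac{(r-1)(2N-3r-3)}{\binom N2}.
\]
In particular, $b_h(D)\ge f_r(N)$.
\end{lemma}
Proof. Let $T$ and $W$ be disjoint sets of $h-2$ and $N$ coordinates. Choose a
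two-dimensional subspace of $D_T$. Its $r^2-1$ non-zero words have at least
$(r-1)N$ zeros in $W$ altogether. Apply $\binom z{j+2}\ge z-j-1$ or
$\binom z2\ge2z-3$ to the number $z$ of zeros in $W$ of each of these words,
and add. This gives the stated bounds for the average of $|D_{T\cup U}|-1$ over
the subsets $U$ of $W$ of size $j+2$ or $2$, respectively. Finally, average
over $T$ and $W$.\slutt

Remark 4. Reduction to dimension two is the usual way to bound the length of
almost MDS codes, see \cite{db}.

\begin{lemma}\label{sub}
Let $k\ge2$ be an integer. Suppose that $G$ contains the additive group of
$GF(r)$, where $300<r\le\sqrt q$, and that $C$ contains a linear code of
dimension $k$ over $GF(r)$. If $n-k\ge2r+4$, then $C$ is bad.
\end{lemma}
Proof. Lemma \ref{line} with $h=k$ and $N=2r+6$ gives
\[
b_k\ge\frac{(r-1)(r+9)}{(r+3)(2r+5)}\ge\frac12,\qquad
b_{k+1}\ge\frac{24(r-1)}{(2r+5)^3}\ge\frac3{r^2}\Bigl(1-\frac{8.5}r\Bigr)
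>\frac{2.915}q .
\]
If $C$ were not bad, then (\ref{two}) with $y=5q/12$ would give
\[
b_{k+1}<\frac1{2y}+\frac1{q-y}+\frac1{y(y-1)}
<\frac{102}{35q}+\frac6{q^2}<\frac{2.915}q .
\]
\slutt

\begin{theorem}\label{upper}
Let $m$ be composite with least prime factor $\ell$, and let $C$ be a group
code over $\Z_m$ with $2\le k\le n-2$ which is not bad. If $\ell>300$, then
\[
\max(k,n-k)\le\nu(m)+1\le2\ell+3 .
\]
If $\ell\le300$, then $n$ is bounded by an absolute constant.
\end{theorem}
Proof. The code $C^\perp$ satisfies the same hypotheses, so it suffices to
bound $n-k$. We have $q=m$. Let $i=\lfloor k\rfloor$ and $X=|C|/m^i$. For a
prime $r$ dividing $m$, the subcode $C[r]=\{c\in C: rc=0\}$ is a linear code
over $(m/r)\Z_m\cong GF(r)$.

\emph{Step 1: if $m\ge36$, then $X$ is an integer dividing $m$.}
Write $X=\alpha/\beta$ in lowest terms. For $|T|=i$, the number $|C|/|C_T|$
divides $m^i$. Hence $|C_T|/X$ is an integer, and $\alpha$ divides $|C_T|$. If
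$\beta\ge2$, then $\alpha\ge3$ and
$e_i\ge\alpha-X\ge\alpha/2\ge\max(X,3/2)$. Now (\ref{one}) gives
$m-1<(1+\sqrt{2m/3})^2$, which is false for $m\ge36$. So $X$ is an integer. If
$X>1$, the corresponding number for $C^\perp$ is $m/X$, and this is an integer
too.

The Sylow $r$-subgroup of $C$ has order $m_r^iX_r$. It is a direct sum of
$\dim C[r]$ cyclic groups of order at most $m_r$. Hence $\dim C[r]\ge i$ for
all primes $r$ dividing $m$, and $\dim C[r]\ge i+1$ if $r$ divides $X$.

\emph{Step 2: the case $\ell\le300$.}
For $m<4\binom{904}4$, use Theorem \ref{main}. For larger $m$, suppose that
$n-i\ge3\ell+2$. Lemma \ref{line} for $C[\ell]$, with $h=i$, $j=2$ and
$N=3\ell+4$, gives $b_{i+2}\ge1/\binom{904}4\ge4/m$. Since $X\le m/2$, this
contradicts (\ref{third}). Hence $n-k\le901$.

From now on let $\ell>300$, and assume that $n-k>\nu+1$. Then
$n-i\ge\nu+2\ge\ell+4$.

\emph{Step 3: $k$ is an integer.}
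If not, then $\ell\le X\le m/\ell$. Since $m\ge\ell^2$, (\ref{one}) gives
$e_i<2$ and $e_{i+1}<2/\ell$. On the other hand, $f_\ell(\ell+4)>2/\ell$. If
$\ell$ divides $X$, then Lemma \ref{line} for $C[\ell]$ with $h=i+1$ gives
$e_{i+1}>2/\ell$. If $\ell$ does not divide $X$, then for $|T|=i$ the coprime
numbers $X$ and $|C[\ell]_T|$ both divide $|C_T|$. Hence
\[
e_i\ge Xb_i(C[\ell])\ge\ell f_\ell(\ell+4)>2 .
\]
Both cases are impossible.

\emph{Step 4: the case of integer $k$.}
If $\nu=2\ell+2$, then Lemma \ref{sub} with $r=\ell$ shows that $C$ is bad. So
$\nu\le2\ell+1$, and $\phi(\nu)<1\le\phi(\nu+1)$. Since $f_r<1/2$, at least
three primes $r<\nu$ divide $m$. Hence $m>\ell^3$, and one of these primes, say
$s$, has $f_s(\nu)<1/3$.

For $r\le\nu-1$, $f_r(\nu)$ is a concave function of $r$. It exceeds $1/3$ at
$r=(\nu-1)/2$ and at $r=3\nu/4$. Since $s\ge\ell\ge(\nu-1)/2$, it follows that
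$s>3\nu/4$. Therefore
\[
f_s(\nu+2)-f_s(\nu+1)=\frac{2(s-1)(2s-\nu)}{\nu(\nu+1)(\nu+2)}
>\frac1{2(\nu+1)}>\frac1{5\ell}.
\]
Two different subcodes $C[r]$ have no non-zero word in common. Apply Lemma
\ref{line} with $N=\nu+2$ for $r=s$, and with $N=\nu+1$ for the other primes.
We get
\[
b_k\ge\sum_rb_k(C[r])>\phi(\nu+1)+\frac1{5\ell}\ge1+\frac1{5\ell}.
\]
However, (\ref{one}) gives $b_k<1+2/(\sqrt m-1)$, and
$\sqrt m>\ell^{3/2}>17\ell$. This is a contradiction.\slutt

\section{Constructions and exact values when $G=\Z_m$}
\begin{theorem}\label{lower}
For every composite $m$ there is a group code $C$ over $\Z_m$ with $k=2$ and
$n=\nu(m)$ such that $C$ and $C^\perp$ are both good. If $m=\ell^2$ for an odd
prime $\ell$, there is also such a code with $n=2\ell+5$.
\end{theorem}
Proof. Let $q=m$ and $k=2$. By (\ref{basic}) and (\ref{dual}), $C$ and
$C^\perp$ are good if, respectively,
\[
\sum_j\binom nj(x_j-b_j-q^{-j})t^j\ge0\quad\mbox{and}\quad
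\sum_j\binom nj(x_j-b_j-q^{2-n})t^j\ge0
\]
for all $t>0$. Our codes will have $n\ge4$, $b_1=q-1$ and $b_{n-1}=b_n=0$. Then
the terms with $j\le1$ or $j\ge n-1$ are non-negative in both sums. For the
other $j$ we have $q^{2-n}\le q^{-j}=q^{-2}x_j$. So it suffices that
\begin{equation}\label{both}
\sum_{j=2}^{n-2}\binom nj\bigl((1-q^{-2})x_j-b_j\bigr)t^j\ge0
\quad\mbox{for all }t>0 .
\end{equation}

We define a generator matrix with two rows modulo $m_r$ for each prime $r$
dividing $m$, and combine these by the Chinese remainder theorem. For each $r$,
partition the coordinates into at least $2$ and at most $r+1$ classes, each of
size at most $r$. Give the classes distinct labels $a$ from
$\{0,1,\ldots,r-1,\infty\}$. The columns in class $a$ are $(1,a+hr)$, or
$(hr,1)$ if $a=\infty$, for $h=0,1,\ldots$. Every column has an entry $1$, so
$b_1=q-1$. Two columns from different classes have an invertible determinant.
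Two or more columns from one class are annihilated by exactly $r$ vectors in
$\Z_{m_r}^2$.

First let $n=\nu$. For each $r$, take $\max(0,n-r-1)$ classes of size $2$, and
let the other classes be single coordinates. This is possible since
$n\le2r+2$. Only primes $r<n-1$ need pairs, and the complete graph on $n$
vertices has $n-1$ edge-disjoint matchings of size $\lfloor n/2\rfloor$. So we
can arrange that no pair is used for two primes. Then $b_j=0$ for $j\ge3$, and
$b_2=\phi(\nu)<1$. The number $\binom n2b_2$ is an integer, and
$\binom n2\le(\ell+1)(2\ell+1)\le\ell^4\le q^2$. Hence $b_2\le1-q^{-2}$, and
(\ref{both}) holds.

Next let $m=\ell^2$ with $\ell$ odd. Take three classes of size $3$ and
$\ell-2$ classes of size $2$, so that $n=2\ell+5$. Then
\[
\binom n2b_2=(\ell-1)(\ell+7),\qquad\binom n3b_3=3(\ell-1),\qquad
b_j=0\mbox{ for }j\ge4 .
\]
We have $(1-q^{-2})\binom n2-(\ell-1)(\ell+7)\ge\ell^2$, and
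$(1-q^{-2})\binom nj\ge(2\ell)^j/j!$ for $j=3,4,5$. Put $t=\ell\tau$. Using
$\tau^3\ge2\tau^2-\tau$, we see that the sum in (\ref{both}) is at least
\[
\ell^4\tau^2\Bigl(1-\frac53\tau+\frac23\tau^2+\frac4{15}\tau^3\Bigr)
\ge\ell^4\tau^2\Bigl(1-\frac{29}{15}\tau+\frac65\tau^2\Bigr).
\]
The last quadratic has negative discriminant, so (\ref{both}) holds.\slutt

Theorems \ref{upper} and \ref{lower} together give the following result.

\begin{corollary}\label{exact}
Let $m$ be composite with least prime factor $\ell>300$. Among the good group
codes over $\Z_m$ with $2\le k\le n-2$, the largest dimension $k$ and the
largest redundancy $n-k$ both lie between $\nu(m)-2$ and $\nu(m)+1$. For
$m=\ell^2$, both are equal to $2\ell+3$.
\end{corollary}

\begin{example}
For three moduli with least prime factor $307$, Corollary \ref{exact} gives
these values.
\[\begin{array}{l|c|l}
m&\nu(m)&\mbox{largest dimension}\\ \hline
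307^2&616&617\\
307\cdot311&616&\mbox{between $614$ and $617$}\\
307\cdot311\cdot313&395&\mbox{between $393$ and $396$}
\end{array}\]
\end{example}

Remark 5. Under the assumptions of Corollary \ref{exact}, the largest
\emph{length} lies between $\nu(m)$ and $2\nu(m)+2$. We have not closed this
gap. The constant in Theorem \ref{upper} for $\ell\le300$ is large, but for
arithmetic on bytes or longer binary words we can find the length exactly.

\begin{theorem}\label{bytes}
Let $m=2^w\ge256$. Every group code over $\Z_m$ with $2\le k\le n-2$ and
$n\ge9$ is bad. There is a good one with $n=8$ and $k=4$.
\end{theorem}
Proof. Suppose that $C$ is not bad, and let $K=\lceil k\rceil$. If $k$ is an
integer, then $b_{K+1}<4/(m-1)<1/35$ by (\ref{one}). If not, then $X\le m/2$
and $b_{K+1}<2/m+8/m^2<1/84$ by (\ref{third}).

The binary code $C[2]$ has dimension at least $K$. If $n-K\ge5$, then Lemma
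\ref{line} with $j=1$ and $N=7$ gives $b_{K+1}\ge1/35$. Hence $n-K\le4$. The
same argument for $C^\perp$ gives $\lfloor k\rfloor\le4$. So either $n\le8$, or
$n=9$ and $4<k<5$. The sphere packing bound excludes a binary $[8,5,3]$ code,
and hence a $[9,5,4]$ code. In the second case, $C[2]$ therefore has a non-zero
word with at least six zeros. This gives $b_6\ge1/\binom96=1/84$, a
contradiction.

Now take the code generated by $(I\mid B)$, where
\[
B=\left(\begin{array}{rrrr}
2&1&1&1\\-1&2&1&-1\\-1&-1&2&1\\-1&1&-1&2
\end{array}\right),\qquad BB^{\rm T}=7I .
\]
Modulo $2$, it is the self-dual $[8,4,4]$ Hamming code. Hence $b_j=x_j-1$ for
$j\le3$ and $b_j=0$ for $j\ge5$. The even minors of $B$ are its four diagonal
entries, six minors $\pm2$ of order two, and four minors $14$ of order three.
None is divisible by $4$. So $|C_T|=2$ for $14$ of the $70$ sets $T$ of size
$4$, and $|C_T|=1$ for the others. Thus $b_4=1/5$, and $b_j\le x_j-m^{-j}$ for
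all $j$. By (\ref{basic}), the code is good.\slutt

Remark 6. Modulo $4$, this code is the octacode. Lifts of the Hamming code to
$\Z_{2^w}$ were studied by Calderbank and Sloane \cite{cs}.

\section{Linear codes defined over a subfield}
Over $GF(q)$ there is no threshold for all linear codes that is independent of
$d$ and $k$. There is one for the codes obtained by interleaving a code over a
smaller field.

\begin{theorem}
Let $C$ be a linear $[n,k]$ code over $GF(q)$ with $2\le k\le n-2$ that has a
generator matrix over a proper subfield $GF(s)$. Suppose that $C$ is not bad.
If $s>300$, then $\max(k,n-k)\le2s+3$. If $s\le300$, then $n$ is bounded by an
absolute constant.
\end{theorem}
Proof. The code $C^\perp$ satisfies the same hypotheses, so it suffices to
bound $n-k$. For $s>300$, use Lemma \ref{sub}. Let $s\le300$ and $n-k>2s$.
Lemma \ref{line} with $j=1$ and $N=2s+3$, together with (\ref{one}), gives
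$1/\binom{603}3\le b_{k+1}<4/(q-1)$. So $q$ is bounded by an absolute constant.

For $|T|=k-2$, the code $C_T$ of length $N=n-k+2$ contains a two-dimensional
code over $GF(s)$. It therefore has a non-zero word with at least
$N/(s+1)\ge4N/(3q)$ zeros, that is, it satisfies (a). If $n-k\ge40q^3$, then
Lemmas \ref{excess} and \ref{window} show that $C$ is bad, exactly as in the
first part of the proof of Theorem \ref{main}. Hence $n-k<40q^3$.\slutt

\end{document}
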